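# The Logarithmic Factor in Lipschitz-Free Mirror Descent Methods without Bounded Bregman Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lipschitz-free mirror descent method of Yuan and Alkousa [1] attains the rate $O(N^{-1/2})$ when the Bregman divergence to a solution is bounded on the whole feasible set. This hypothesis excludes the entropy. We show that if the divergence is bounded only at the initial point, the exact rate is $N^{-1/2}\log N$, however the iterates are averaged. The logarithm already appears for a single four-dimensional problem, and for the entropy on a simplex with about $\log\log N$ vertices. We also characterize, by a series test, the rates attainable with arbitrary step-size sequences. No sequence guarantees $O(\sqrt{\log N/N})$.

**Keywords:** Mirror descent · Time-varying step size · Bregman divergence · Lower bounds · Non-smooth convex optimization

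**Mathematics Subject Classification:** 90C25, 90C60

## 1 Introduction

Mirror descent [2, 3] replaces the Euclidean distance in the subgradient method by a Bregman divergence $V_\psi$. Its main example is the entropy on the simplex. For step sizes of order $k^{-1/2}$, the textbook analysis gives the rate $O(N^{-1/2}\log N)$ and uses only the initial divergence $V_\psi(x^*,x^1)$ [4, Chapter 9].

Several recent papers remove the logarithm by averaging the iterates differently. Zhu et al. [5] treated the projected subgradient method, and Alkousa et al. [6] treated mirror descent. Xia et al. [7] introduced step sizes that need no Lipschitz assumption, and Yuan and Alkousa [1] carried them over to mirror descent. In correcting [6], they also restated its hypothesis as $\sup_{x\in Q}V_\psi(x^*,x)\le R$. For the entropy this supremum is infinite for every $x^*$. We ask whether the hypothesis is needed, or whether a bound at the initial point is enough.

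The closest negative result is due to Orabona and Pál [8]. They showed that *online* mirror descent with decreasing steps can have linear regret when the divergence is unbounded. Their examples change the loss function over time, and for a fixed objective the textbook bound rules out such behaviour. Logarithmic lower bounds are known for the last iterate [9], for the average iterate under stochastic noise [10], and for methods with logarithmic barriers, at the rate $\log N/N$ [11]. We know of none for the best iterate or the best average in the deterministic problem considered here.

We show that the hypothesis is needed. Section 3 proves that without it the exact rate of the method of [1] is $N^{-1/2}\log N$, already in dimension four. Section 4 treats the entropy with the uniform initial point, and Section 5 treats arbitrary step sizes. All lower bounds hold on the whole convex hull of the iterates, a benchmark studied for the projected subgradient method in [12]. The loss belongs to the method and not to the problem class, since dual averaging [13] and stabilized mirror descent [14] avoid it.

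## 2 Fundamentals for the mirror descent method

Let $(\mathbf E,\|\cdot\|)$ be a finite-dimensional normed space with dual norm $\|\cdot\|_*$. Let $f$ be a convex function on a compact convex set $Q\subset\mathbf E$, with a minimizer $x^*$. Let $\psi$ be a closed $\sigma$-strongly convex function whose domain has closure $Q$. We require $\psi$ to be differentiable along $Q$ in the relative interior and at the iterates, and we put
$$V_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle .$$

**Algorithm 1 (Mirror descent).** Given $x^1$, for $k=1,2,\dots$ take any $g_k\in\partial f(x^k)$ and set
$$x^{k+1}=\arg\min_{x\in Q}\{\gamma_k\langle g_k,x\rangle+V_\psi(x,x^k)\}.$$

For $a\in[0,1]$ and $g_1\ne0$, the Lipschitz-free step sizes of [1, 7] are
$$\gamma_k=\frac{\sqrt{2\sigma R}}{G_k\,k^{a/2}},\qquad G_k=\max_{j\le k}\|g_j\|_*\,j^{(1-a)/2}. \tag{1}$$
If all $g_k$ have the same norm $M$, then (1) reduces, for every $a$, to the classical rule
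$$\gamma_k=\frac{\sqrt{2\sigma R}}{M\sqrt k}. \tag{2}$$
So does the Nesterov step size $\sqrt{2\sigma R}/(\|g_k\|_*\sqrt k)$.

We compare two hypotheses. The first is the one made in [1].

**Assumption 1.** $V_\psi(x^*,x)\le R$ for all $x\in Q$.

**Assumption 2.** $V_\psi(x^*,x^1)\le R$.

Put $M_N=\max_{k\le N}\|g_k\|_*$ and
$$\Delta_N=\min\big\{f(x)-f(x^*):\ x\in\operatorname{conv}\{x^1,\dots,x^N\}\big\}.$$
A lower bound on $\Delta_N$ applies to every iterate and every weighted average, even with weights chosen after the run. An *instance* consists of $Q,\psi,f,x^*,x^1$ and a choice of subgradients. As is usual for lower bounds, this choice is adversarial.

We use the following known facts.

**Lemma 1** ([4, Chapter 9]). *For every $x\in\operatorname{dom}\psi$,*
$$\gamma_k\langle g_k,x^k-x\rangle\le V_\psi(x,x^k)-V_\psi(x,x^{k+1})+\frac{\gamma_k^2\|g_k\|_*^2}{2\sigma}. \tag{3}$$

**Lemma 2** ([4, Theorem 5.26], [15, Theorem 26.5]). *Let $\Phi\in C^2(\mathbb R^d)$ satisfy $0<\langle\nabla^2\Phi(z)h,h\rangle\le L\|h\|_\infty^2$ for all $z$ and all $h\neq0$. Then the conjugate $\psi=\Phi^*$ is $1/L$-strongly convex for $\|\cdot\|_1$, and $\nabla\Phi$ maps $\mathbb R^d$ bijectively onto $\operatorname{int}\operatorname{dom}\psi$, with inverse $\nabla\psi$.*

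In the setting of Lemma 2, Algorithm 1 reads $x^k=\nabla\Phi(z^k)$, $z^{k+1}=z^k-\gamma_kg_k$.

**Vaaler's theorem** [16]. The section of $[-\frac12,\frac12]^d$ by a linear subspace of dimension $q\ge1$ has $q$-dimensional volume at least $1$.

**Hardy's inequality** [17]. For $c_j\ge0$, we have $\sum_{N\ge1}\big(\frac1N\sum_{j\le N}c_j\big)^2\le4\sum_{j\ge1}c_j^2$.

## 3 Lipschitz-free mirror descent method without bounded divergence

### 3.1 The upper bound

For $m\ge-1$, let $\widehat x=\sum_{k\le N}\omega_kx^k/\sum_{k\le N}\omega_k$ be the weak ergodic average of [1]. Here $\omega_k=\gamma_k^{-m}$ for $m\le0$, and $\omega_k=k^{m/2}$ for $m>0$. A routine modification of the argument in [1] gives the bound that we shall prove to be sharp.

**Theorem 1.** *Under Assumption 2, Algorithm 1 with step sizes (1) satisfies*
$$\Delta_N\le f(\widehat x)-f(x^*)\le\sqrt{\frac R{2\sigma}}\cdot\frac{\kappa_NN^{\frac{m+1}2}+\sum_{k=1}^Nk^{\frac{m-1}2}}{\sum_{k=1}^Nk^{\frac m2}}\cdot M_N, \tag{4}$$
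*where $\kappa_N=2+\log N$. If $\dim Q=1$, one can take $\kappa_N=1$.*

*Proof.* By (1), the last term of (3) is at most $R/k$. Taking $x=x^*$ gives $V_\psi(x^*,x^k)\le R(2+\log N)$ for $k\le N$.

Suppose that $\dim Q=1$ and $x^{k+1}\ne x^k$. Then $\langle g_k,x^k-x^{k+1}\rangle>0$ and $\langle g_k,x^k-x^*\rangle\ge0$, so $x^*$ lies on the ray from $x^k$ through $x^{k+1}$. If $x^{k+1}\in[x^k,x^*]$, monotonicity of $\nabla\psi$ gives $V_\psi(x^*,x^{k+1})\le V_\psi(x^*,x^k)$. Otherwise, convexity and (3) with $x=x^k$ give $V_\psi(x^*,x^{k+1})\le V_\psi(x^k,x^{k+1})\le R$.

In all cases, therefore, $V_\psi(x^*,x^k)\le\kappa_NR$ for $k\le N$. Since $\omega_k/\gamma_k$ is non-decreasing, summation by parts in (3) gives
$$\sum_{k=1}^N\omega_k\big(f(x^k)-f(x^*)\big)\le\kappa_NR\,\frac{\omega_N}{\gamma_N}+\sum_{k=1}^N\frac Rk\cdot\frac{\omega_k}{\gamma_k}.$$
Let $\eta=\sqrt{2\sigma R}/M_N$, so that $\gamma_k\ge\eta/\sqrt k$. Put $\lambda=\eta^{-m}$ if $m\le0$, and $\lambda=1$ otherwise. Then $\omega_k\ge\lambda k^{m/2}$ and $\omega_k/\gamma_k\le\lambda k^{(m+1)/2}/\eta$. Jensen's inequality now yields (4). ∎

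### 3.2 A matching lower bound in dimension four

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $R,\sigma,M>0$, and let $N_1\ge16$ and $N_{i+1}\ge N_i^2$ be integers. There is an instance in $\mathbb R^4$, with $V_\psi(x^*,x^1)=R$, with $f$ polyhedral and $M$-Lipschitz, and with $\|g_k\|_*=M$ for all $k$, on which the step sizes (1), for every $a\in[0,1]$, give*
$$\Delta_{N_i}\ge c\,M\sqrt{\frac R\sigma}\cdot\frac{\log N_i}{\sqrt{N_i}}\qquad\text{for all }i. \tag{5}$$

The idea is as follows. Overshooting a kink in a variable $v$ lets the method push a second variable $u$ uphill. Each rise and fall of $u$ advances a ratchet in two further variables, which increases $V_\psi(x^*,x^k)$ by a constant. There is time for about $\log N$ such cycles.

*Proof.* Rescaling $x$, $\psi$ and $f$ preserves the rule (1) and the inequality (5), and it changes $(R,\sigma,M)$ arbitrarily. It therefore suffices to treat
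$$\Lambda=3e^{26},\qquad A^2=2000\Lambda,\qquad R=12A^2,\qquad\sigma=\tfrac16,\qquad M=2,$$
with the norm $\|\cdot\|_1$. The step sizes (2) are then $\gamma_k=A/\sqrt k$. We make no attempt to optimize constants.

**Step 1: the instance.** Put $L_i=\frac12\log N_i$ and $Z_i=4A\sqrt{N_i}$. Then
$$L_i\le\log Z_i,\qquad L_{i+1}\ge2L_i,\qquad \frac{L_{i+1}}{Z_{i+1}}\le\frac{L_i}{2Z_i}.$$
Define
$$b(s)=\frac1{s+4}+\sum_i\frac{L_i}{Z_i}e^{-s/Z_i}\quad(s\ge0),\qquad b(-s)=2b(0)-b(s),\qquad B(s)=-\int_0^sb .$$
Then $b\in C^1(\mathbb R)$, $0<b\le1$ and $-1\le b'<0$. For $s\ge4$,
$$-B(s)\le\log s+\sum_{Z_i\le s}L_i+s\sum_{Z_i>s}\frac{L_i}{Z_i}\le5\log s. \tag{6}$$
Indeed, each sum is at most twice its largest term, and $(\log t)/t$ decreases for $t\ge4$.

Write primal points as $x=(v,u,y_1,y_2)$ and dual points as $z=(\xi,-s,p,q)$. Let
$$\Phi(z)=\log\cosh\xi+\log\big(1+e^{p+B(s)}+e^q\big).$$
The relation $x=\nabla\Phi(z)$ reads
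$$v=\tanh\xi,\qquad u=y_1b(s),\qquad(y_1,y_2)=\frac{(e^{p+B(s)},\,e^q)}{1+e^{p+B(s)}+e^q}. \tag{7}$$
The second derivative of $\Phi$ in a direction $h$ is the sum of $(1-v^2)h_1^2$, of $-y_1b'(s)h_2^2$, and of the variance of the three values $0$, $h_3+b(s)h_2$, $h_4$ under the probabilities $1-y_1-y_2$, $y_1$, $y_2$. For $h\neq0$ it is positive and at most $6\|h\|_\infty^2$. Hence Lemma 2 applies to $\psi=\Phi^*$ with $\sigma=1/6$.

Let $Q$ be the closure of $\operatorname{dom}\psi$. By (7), $Q$ is compact and $u\ge0$ on $Q$. Also $\psi(0)=-\inf\Phi=0$, so $0\in Q$. Define
$$f(x)=\max\{2u,\ 2u-2v,\ v-2u\}+\max\{0,\ y_1-2y_2,\ y_2-2y_1\}.$$
This function is $2$-Lipschitz and satisfies $f(x)\ge2u$ and $f(0)=0$. Thus $x^*=0$ is a minimizer, and $V_\psi(x^*,\nabla\Phi(z))=\Phi(z)$. We start from $\xi_1=s_1=0$ and $p_1=q_1>0$, chosen so that $\Phi(z^1)=R$.

Write $g_k=(g_k',g_k'')$ according to the two maxima in $f$. The second entry of $g_k'$ will always be $\pm2$. Consequently $\|g_k\|_\infty=2$, the rule (1) coincides with (2), and
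$$|s_{k+1}-s_k|=2\gamma_k,\qquad s_k\le4A\sqrt k. \tag{8}$$

**Step 2: the ratchet.** Take $g_k''=(1,-2)$ if $y_1>2y_2$, take $g_k''=(-2,1)$ if $y_2>2y_1$, and take $g_k''=0$ otherwise. In each case,
$$(p+q)_{k+1}-(p+q)_k=\tfrac13\big|(p-q)_{k+1}-(p-q)_k\big|. \tag{9}$$

Let $D_k=p_k-q_k+B(s_k)$, which is the value of $\log(y_1/y_2)$ at $x^k$. In one step $B(s_k)$ changes by at most $2\gamma_k$. If $|D_k|>\log2$, then $p-q$ changes by $-3\gamma_k\operatorname{sign}D_k$, and otherwise it does not change. Hence
$$|D_{k+1}|\le\max\{|D_k|-\gamma_k,\ \log2+5\gamma_k\}.$$
Since $D_1=0$ and $\sum\gamma_k=\infty$, there is an absolute constant $k_1$ such that
$$|D_k|\le1+5A\ \ \text{for all }k,\qquad|D_k|\le1\ \text{ and }\ \gamma_k\le\tfrac1{20}\ \ \text{for }k\ge k_1. \tag{10}$$

**Step 3: the choice of $g_k'$.** We use two moves, each of which begins and ends with $\xi=0$.

- A *rest* is one step with $g_k'=(0,2)$. It increases $s$ by $2\gamma_k$.
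- A *triple* consists of $g_k'=\big(-(\gamma_{k+1}+\gamma_{k+2})/\gamma_k,\ 2\big)$ followed by $g_{k+1}'=g_{k+2}'=(1,-2)$. It decreases $s$ by $2(\gamma_{k+1}+\gamma_{k+2}-\gamma_k)\ge\gamma_k/2$. This is at least one sixth of the sum of its three step sizes.

Call an integer $j\ge1$ *regular* if $b(2^j)\le14\cdot2^{-j}$. For $J\ge2$, (6) gives
$$\sum_{j=1}^J2^jb(2^j)\le2\int_0^{2^J}b\le7J .$$
So at least half of the integers $1,\dots,J$ are regular.

Fix an absolute constant $j_0$ with $2^{j_0}\ge4A\sqrt{k_1}$. For each regular $j\ge j_0$, in increasing order, we perform *round $j$*: make rests until $s\ge\Lambda2^j$, and then make triples until $s\le2^{j+1}$.

Every round terminates, because $\sum\gamma_k=\infty$. By (8), all triples occur at times $k\ge k_1$. Since $2^j\ge4A$, we have $0\le s\le(\Lambda+1)2^j$ throughout round $j$, and $s\ge2^j$ during its triples. The step sizes of round $j$ therefore sum to at most $(\frac12+6)(\Lambda+1)2^j\le8\Lambda2^j$. For every step $l$ of round $j$ it follows that
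$$\frac{A^2}{\gamma_l}=l\gamma_l\le\sum_{k\le l}\gamma_k\le16\Lambda2^j,\qquad\text{so}\qquad\gamma_l\ge125\cdot2^{-j}. \tag{11}$$

**Step 4: these vectors are subgradients.** At a rest, and at the first step of a triple, we have $v=0<u$. The subdifferential of the first maximum is then $[-2,0]\times\{2\}$, which contains $g_k'$.

Let $l$ be the second or third step of a triple in round $j$. Then $\xi_l\ge\gamma_l$. By (7), (10) and (11),
$$v\ge\tanh\gamma_l\ge\gamma_l/2>56\cdot2^{-j}\ge4b(2^j)\ge4u .$$
So the piece $v-2u$ is active, as required.

**Step 5: $y_1$ stays away from zero.** Over the triples of round $j$, the quantity $B(s)$ increases by at least
$$\log\frac{\Lambda2^j+4}{2^{j+1}+4}\ge\log\frac\Lambda3=26 .$$
By (10), $p-q$ then decreases by at least $24$. By (9), $p+q$ increases by at least $8$, and it never decreases at any step.

At least $(j-1)/2-j_0$ rounds precede round $j$. By (6), at every time $k$ of round $j$,
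$$p_k+q_k+B(s_k)\ge4j-4-8j_0-5\log\big((\Lambda+1)2^j\big)\ge-C_1,$$
where $C_1$ is an absolute constant, because $5\log2<4$. Together with (10), this bounds $p_k+B(s_k)$ from below. Hence, for an absolute constant $C_2$, every iterate satisfies
$$1/y_1=e^{-p_k-B(s_k)}+1+e^{-D_k}\le C_2 .$$

**Step 6: conclusion.** For $k\le N_i$, (8) gives $s_k\le Z_i$. So at $x^k$,
$$u=y_1b(s_k)\ge\frac{L_i}{eC_2Z_i}.$$
This linear inequality passes to the convex hull of $x^1,\dots,x^{N_i}$. Since $f\ge2u$, we obtain $\Delta_{N_i}\ge\log N_i/(4eAC_2\sqrt{N_i})$. ∎

Since $N_1$ is arbitrary, Theorems 1 and 2 determine the rate at every horizon.

**Corollary 1.** *Fix $a\in[0,1]$, $m\ge-1$ and a dimension $d\ge4$. Under Assumption 2, the worst-case values of both $\Delta_N/M_N$ and $(f(\widehat x)-f(x^*))/M_N$ are of exact order $\sqrt{R/\sigma}\,\log N/\sqrt N$. Moreover, a single instance has $\limsup_N\Delta_N\sqrt N/\log N>0$.*

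**Remark 1.** The upper limit cannot be replaced by a lower limit. If $\|g_k\|_*\le M$ for all $k$, summing (3) gives $\sum_{k\le N}\gamma_k\Delta_k\le R(2+\log N)$. Hence $\liminf_N\sqrt N\Delta_N\le M\sqrt{R/(2\sigma)}$ on every such instance.

**Remark 2.** Theorem 2 also covers the classical and the Nesterov step sizes. Taking the composite term to be zero, it covers the composite method of [1] as well.

## 4 Lipschitz-free mirror descent method on the simplex

The function $\psi$ of Theorem 2 was built for the purpose, and it is unbounded on $Q$. We now turn to the *standard entropic setup*. Here $Q$ is the simplex with $n$ vertices, $\psi(x)=\sum x_i\log x_i$, the norm is $\|\cdot\|_1$, $\sigma=1$, the point $x^1$ is uniform, and $R=\log n$. The update is $x_i^{k+1}\propto x_i^k\exp(-\gamma_kg_{k,i})$.

**Theorem 3.** *There are absolute constants $c,N_0>0$ such that the following holds in the standard entropic setup with step sizes (1).*

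*(i) If $n\ge4$ and $N\ge\max\{N_0,(\log n)^5\}$, there is an instance with an $M$-Lipschitz objective and $\|g_k\|_\infty=M$ for all $k$, such that for every $a\in[0,1]$,*
$$\Delta_N\ge c\,M\sqrt{\log n}\cdot\frac{(\log N)^{1-\frac2{n-1}}}{\sqrt N}.$$

*(ii) If $n=3$, $a<1$ and $N\ge N_0$, there is an instance with*
$$\Delta_N\ge c\,(1-a)\,M_N\frac{\log N}{\sqrt N}.$$

When $n\ge\log\log N$, part (i) matches (4) up to a constant factor.

Adding a multiple of the all-ones vector to a subgradient gives another subgradient on the simplex and leaves the update unchanged. We may therefore prescribe the norms $\|g_k\|_\infty$, and with them the step sizes, provided the prescribed values dominate the norms of the vectors we construct.

Put $d=n-1$, and write $x=(x_0,y)$ with $y\in\mathbb R^d_+$ and $|y|=\sum y_i$. Given vectors $w_1,\dots,w_J\in\mathbb R^d$ orthogonal to $\mathbf 1$, and numbers $\beta_j,\varepsilon>0$, define
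$$f(x)=\varepsilon|y|+\max\Big\{0,\ \max_j\big(-\langle w_j,y\rangle\big),\ \max_j\ell_j(y)\Big\},\qquad\ell_j(y)=\langle w_j,y\rangle-\beta_j|y|. \tag{12}$$
The vertex $x^*=(1,0)$ is a minimizer, with $f(x^*)=0$ and $V_\psi(x^*,x^1)=\log n$. Let $\pi(\zeta)\in\mathbb R^d$ denote the probability vector proportional to $(e^{\zeta_i})_i$.

**Lemma 3.** *Let $d\ge2$ and let $\gamma_k$ be non-increasing. Let $K_j$ be positive integers such that the intervals $I_j=[2K_j,4K_j)$ are disjoint and lie in $[1,N')$, where $N'\le N$. Suppose that:*

*(a) for each $k\in I_j$, the maximum in (12) at $y=\pi(\gamma_kw_j)$ is attained by $\ell_j$;*

*(b) $\varepsilon\sum_{k<N'}\gamma_k\le\frac12$ and $\varepsilon\sum_{N'\le k<N}\gamma_k\le\Gamma$, where $\Gamma=\sum_j\beta_j\sum_{k\in I_j,\ k\text{ odd}}\gamma_k$.*

*Then some choice of subgradients gives $\Delta_N\ge\varepsilon/2$. Their norms are at most $\|w_j\|_\infty+\beta_j+\varepsilon$ on $I_j$, and equal $\varepsilon$ at all other times.*

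*Proof.* Write $y_i/x_0=e^{t+\zeta_i}$ with $\zeta\perp\mathbf1$. Initially $t=0$ and $\zeta=0$. Whenever $\zeta=0$, every vector $(0,\varepsilon\mathbf1-\lambda w_j)$ with $\lambda\in[0,1]$ is a subgradient.

Outside the intervals $I_j$, take $\lambda=0$. For even $k\in I_j$, take $\lambda=\gamma_{k+1}/\gamma_k$, which leads to $\zeta=\gamma_{k+1}w_j$. By (a) and homogeneity, $(0,(\varepsilon-\beta_j)\mathbf1+w_j)$ is then a subgradient, and it returns $\zeta$ to $0$.

Every step $k$ subtracts $\varepsilon\gamma_k$ from $t$, and every odd step $k\in I_j$ also adds $\beta_j\gamma_k$. By (b), $t\ge-\frac12$ at $x^1,\dots,x^N$. Jensen's inequality gives $|y|/x_0\ge de^t\ge1$ at these points. So $|y|\ge\frac12$ on their convex hull, where $f\ge\varepsilon|y|\ge\varepsilon/2$. ∎

*Proof of Theorem 3.* Throughout, $N_0$ is taken sufficiently large.

**(i)** Prescribe $\|g_k\|_\infty=3$. Then $\gamma_k=A/\sqrt k$ with $A=\frac13\sqrt{2\log n}\le N^{1/10}$. Put
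$$J=\lfloor\tfrac1{40}\log N\rfloor,\qquad\delta=\tfrac18J^{-1/d},\qquad(w,w')=\tfrac1d\langle w,w'\rangle .$$
Lengths and angles below refer to the inner product $(\cdot,\cdot)$.

*The vectors.* Choose a unit vector $e\perp\mathbf1$ with $\|e\|_\infty\le2$. Take a maximal $\delta$-separated set in $\{t\perp\mathbf1,e:\ \|t\|_\infty\le\frac12\}$. An ordinary Euclidean ball of radius $\delta\sqrt d$ in dimension $d-2$ has volume at most $(8\delta)^{d-2}$. By Vaaler's theorem, the set has at least $(8\delta)^{-(d-2)}$ points.

For each of these points let $\theta$ be the unit vector along $e+t$. Then $\|\theta\|_\infty\le\frac52$ and $(\theta,\theta')\ge0$. Two distinct vectors $e+t$ and $e+t'$ have squared lengths at most $\frac54$, and they span a parallelogram of area at least $\delta$. The sine of their angle is thus at least $\frac45\delta$, so $1-(\theta,\theta')\ge\delta^2/4$.

List the vectors $r\theta$, with $r=1,1-\delta^2,1-2\delta^2,\dots$ and $r\ge\frac12$, in order of non-increasing $r$. There are at least $(8\delta)^{-d}=J$ of them, and we call the first ones $w_1,\dots,w_J$. They satisfy $(w_j,w_j)\ge\frac14$, $(w_i,w_j)\ge0$, and
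$$(w_j,w_j-w_i)\ge\frac{\delta^2}{16}\quad(i>j),\qquad\quad(w_j,w_j-w_i)\ge-(j-i)\delta^2\quad(i<j). \tag{13}$$

*The parameters.* Set $N'=\sqrt N$ and
$$K_j=\lceil N^{1/4}\rceil10^{4j},\qquad\rho_j=\frac A{\sqrt{4K_j}},\qquad\beta_j=\frac{\rho_j\delta^2}{32},\qquad\varepsilon=\frac{JA\delta^2}{256\sqrt N}.$$
Then $4K_J\le N'$, and $\gamma_k\in[\rho_j,2\rho_j]$ for $k\in I_j$. The Lipschitz constant of $f$ and the norms in Lemma 3 are at most $3$.

*Condition (a).* The function $\gamma\mapsto\langle w_i,\pi(\gamma w_j)\rangle$ vanishes at $0$ and has derivative $(w_i,w_j)$ there. Its second derivative is a mixed third central moment, of absolute value at most $125$. We have $\rho_j\le N^{-1/40}$ and $\delta^2\ge1/(64J)$. So for $k\in I_j$,
$$\big|\langle w_i,\pi(\gamma_kw_j)\rangle-\gamma_k(w_i,w_j)\big|\le250\rho_j^2\le\beta_j/2 .$$
By (13), at $y=\pi(\gamma_kw_j)$ we obtain
$$\begin{aligned}
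\ell_j-\ell_i&\ge\rho_j\delta^2/16-2\beta_j=0&&(i>j),\\
\ell_j-\ell_i&\ge\beta_j\big(100^{j-i}-64(j-i)-2\big)>0&&(i<j),\\
\ell_j&\ge\rho_j/4-\tfrac32\beta_j\ge\beta_j/2\ge\max\{0,-\langle w_i,y\rangle\}&&(\text{all }i).
\end{aligned}$$

*Condition (b).* We have
$$\Gamma\ge\sum_jK_j\rho_j\beta_j=\frac{JA^2\delta^2}{128}=2A\sqrt N\,\varepsilon\ge\varepsilon\sum_{k<N}\gamma_k ,$$
and $\varepsilon\sum_{k<N'}\gamma_k\le JA^2N^{-1/4}\le\frac12$. Lemma 3 now gives the claim, because $J\delta^2=J^{1-2/d}/64$.

**(ii)** Let $N'=N^{1/4}$ and $A=\sqrt{2\log3}$. Prescribe $\|g_k\|_\infty=k^{-(1-a)/2}$ for $k<N'$, and $\|g_k\|_\infty=1$ afterwards. Then $M_N=1$. The step sizes are $\gamma_k=Ak^{-a/2}$ for $k<N'$, and $\gamma_k=A/\sqrt k$ afterwards.

Let $K_j=4^j$, and let $J$ be the largest index with $4K_J\le N'$. For $j\le J$ put
$$r_j=\tfrac13(4K_j)^{-\frac{1-a}2},\qquad\rho_j=\frac A{3\sqrt{4K_j}},\qquad w_j=r_j(1,-1),$$
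and, with $r_{J+1}=0$,
$$\beta_j=\sum_{l=j}^J(r_l-r_{l+1})\tanh\rho_l,\qquad\varepsilon=\frac{(1-a)JA}{288\sqrt N}.$$
Since $\beta_j,\varepsilon\le r_j$, the norms in Lemma 3 do not exceed the prescribed ones.

For $k\in I_j$ we have $\rho_j\le\gamma_kr_j\le2\rho_j$. At $y=\pi(\gamma_kw_j)$, with the convention $\ell_{J+1}=0$,
$$\ell_i-\ell_{i+1}=(r_i-r_{i+1})\big(\tanh(\gamma_kr_j)-\tanh\rho_i\big).$$
This is non-positive for $i<j$ and non-negative for $i\ge j$. Also $\langle w_i,y\rangle\ge0$, so (a) holds.

Finally, $\varepsilon\sum_{k<N'}\gamma_k\le\varepsilon AN^{1/4}\le\frac12$, and
$$\Gamma\ge\sum_jK_j\frac{\rho_j}{r_j}(r_j-r_{j+1})\frac{\rho_j}2\ge\frac{(1-2^{a-1})JA^2}{72}\ge2A\sqrt N\,\varepsilon .$$
Thus (b) holds, and Lemma 3 completes the proof. ∎

**Remark 3.** Part (ii) relies on the freedom to add multiples of the all-ones vector to subgradients. With the classical step sizes (2), part (i) does not need this freedom.

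Theorems 1–3 give the following classification. Lower bounds pass to higher dimensions by adding unused coordinates.

**Corollary 2.** *Fix $a\in[0,1]$. Under Assumption 2, the worst-case value of $\Delta_N\sqrt{\sigma N/R}\,/M_N$ for the step sizes (1) behaves as follows.*

| $\dim Q$ | $a<1$ | $a=1$ |
|---|---|---|
| $1$ | $O(1)$ | $O(1)$ |
| $2$ | $\Theta(\log N)$ | $O(\log N)$ |
| $3$ | $\Theta(\log N)$ | $\Omega((\log N)^{1/3})$ and $O(\log N)$ |
| $\ge4$ | $\Theta(\log N)$ | $\Theta(\log N)$ |

## 5 Mirror descent method with arbitrary step sizes

One might hope to restore the optimal rate by changing the step sizes. For an arbitrary positive sequence $(\gamma_k)_{k\ge1}$, let $E_N$ be the supremum of $\Delta_N$ over all instances, in any dimension, with $\sigma=1$, $V_\psi(x^*,x^1)\le2$ and $\|g_k\|_*\le1$.

**Theorem 4.** *Every positive sequence $(\gamma_k)$ satisfies*
$$\sum_{N=1}^\infty\frac1{(NE_N)^2}\le1600. \tag{14}$$

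*Proof.* As in the classical lower bounds [2], each step uses a fresh direction. Put $\eta_k=\gamma_k$ if $\gamma_k\le1$, and $\eta_k=0$ otherwise. Fix $N$, and define
$$T_k=1+\frac1{10}\sum_{j\le k}\eta_j^2,\qquad\frac1\varepsilon=10+\sum_{j\le N}\frac{\eta_j}{T_j}.$$

Use the entropy on the simplex with coordinates $x_0$ and $y_\tau$, $\tau\in\{-1,1\}^N$. Start from $x_0=e^{-2}$, with all $y_\tau$ equal. Let
$$f(x)=\varepsilon|y|+\max\Big\{0,\ \max_{j\le N}\tfrac12\sum_\tau\tau_jy_\tau\Big\}.$$
The vertex $x^*=(1,0)$ is a minimizer, and $V_\psi(x^*,x^1)=2$.

At step $k\le N$ take $g_{k,0}=0$ and $g_{k,\tau}=\varepsilon+\tau_k/2$. Under the distribution $y^k/|y^k|$, the signs $\tau_j$ are independent. Their means are $-\tanh(\gamma_j/2)$ for $j<k$, and $0$ for $j\ge k$. Hence $g_k\in\partial f(x^k)$.

We have $\log\cosh(\gamma/2)\ge\frac1{10}\min\{\gamma,\gamma^2\}$ and $\varepsilon\le\frac1{10}$. Therefore
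$$\log\frac{|y^{k+1}|}{x_0^{k+1}}=\log(e^2-1)+\sum_{j\le k}\Big(\log\cosh\frac{\gamma_j}2-\varepsilon\gamma_j\Big)\ge T_k-\varepsilon\sum_{j\le k}\eta_j\ge T_k\Big(1-\varepsilon\sum_{j\le k}\frac{\eta_j}{T_j}\Big)\ge0 .$$
So $|y|\ge\frac12$ on the convex hull of the iterates, and $E_N\ge\varepsilon/2$. This means that
$$\frac1{NE_N}\le\frac{20}N+\frac2N\sum_{j\le N}\frac{\eta_j}{T_j}.$$
Moreover, $\sum_j\eta_j^2/T_j^2\le10\sum_j(1/T_{j-1}-1/T_j)\le10$. By Hardy's inequality, the sequence $(1/(NE_N))_N$ has $\ell_2$ norm at most $20\pi/\sqrt6+4\sqrt{10}<40$. ∎

**Corollary 3.** *Let $\varphi$ be positive and non-decreasing. There exist step sizes with $E_N=O(\varphi(N)/\sqrt N)$ if and only if*
$$\sum_{k=1}^\infty\frac1{k\,\varphi(k)^2}<\infty .$$
*In particular, the rate $\sqrt{\log N/N}$ is unattainable, whereas $(\log N)^{1/2+\delta}/\sqrt N$ is attainable for every $\delta>0$.*

*Proof.* Necessity follows from (14). Sufficiency is the textbook estimate. For $\gamma_k=1/(\varphi(k)\sqrt k)$, summing (3) gives
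$$E_N\le\frac{2+\frac12\sum_{k\le N}\gamma_k^2}{\sum_{k\le N}\gamma_k}=O\Big(\frac{\varphi(N)}{\sqrt N}\Big).\qquad∎$$

**Remark 4.** As in Section 4, the subgradients in the proof of Theorem 4 can all be given norm $1$. Hence (14) holds for every deterministic rule that computes $\gamma_k$ from $k$ and $\|g_1\|_*,\dots,\|g_k\|_*$. No other definition of $G_k$ in terms of these norms can remove the need for Assumption 1.

## Conclusion

The bounded-divergence hypothesis of [1] cannot be weakened to a bound at the initial point. Without it, the exact rate of Lipschitz-free mirror descent is $N^{-1/2}\log N$, and no choice of weights improves this. Other step-size sequences can reduce the loss, but not to $\sqrt{\log N}$. For $a<1$, the logarithm appears exactly when $\dim Q\ge2$. For $a=1$, we have not determined the exact order in dimensions two and three, or for the entropy on a simplex of fixed dimension.
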